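# A Short Proof of the Worst-case Prediction Bound for the Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasini and Pelckmans bounded the cumulative prediction loss of the Kalman filter on arbitrary observations by the loss and the drift of an arbitrary comparator. We derive this bound from one orthogonality relation and two telescoping sums. The proof is self-contained, has no parameter to tune, and allows a singular system matrix. The printed statement is false as it stands, because it overlooks the transient of the filter and one weighting matrix. We show this by scalar examples and prove the corrected statement, with the same form and no loss in the numerical constants.

**Index Terms.** Kalman filter, online learning, tracking bounds, $H_\infty$ estimation.

## I. Introduction

The Kalman filter (KF) is usually justified by a stochastic model of the data [2], but its recursions can be run on any sequence. Two lines of work ask how well it then predicts. In $H_\infty$ estimation, Hassibi and Kailath [3] bounded its energy gain from disturbances to errors. In online learning [4], the loss of an algorithm is compared with that of a reference predictor chosen in hindsight. For ridge regression this comparison rests on an exact identity [5], and for regression with a drifting target it can be made by dynamic programming [6].

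Yasini and Pelckmans [1, Theorem 1] gave a bound of the second kind for the KF. Theirs is the only proof of it that we know. It compares inverse Riccati matrices through the Woodbury formula, assuming a nonsingular system matrix, and then expands and completes squares with a free parameter. It next solves the error recursion explicitly and estimates the solution by a weighted Jensen inequality, a zeta sum and a polylogarithmic series. Finally, it optimizes the parameter.

This note removes all of these steps. We keep from [1] the plan of controlling the loss through the cumulative state error, and the quadratic potential, which goes back to Deyst and Price [7]. The matrix algebra is replaced by the fact that a normalized KF step has orthonormal rows. This fact is classical and underlies square-root filtering [8], [2], and we verify it directly. The series estimates are replaced by one use of convexity.

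Subsections A and B fix the notation and the statement. Section II contains the proof, Section III compares the result with the $H_\infty$ approach, and Section IV shows why corrections are needed. Section V concludes.

### A. Problem Formulation

Fix $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{p\times n}$, $Q\succ0$ and $V\succ0$. We write $\|x\|_M^2=x^\top Mx$, and $\bar\sigma$ for the largest singular value.

**Algorithm 1.** Start from $\hat x_0=0$ and any $\Sigma_0\succ0$ (the choice in [1] is $\Sigma_0=I$). In trial $t=0,1,\dots$, predict $C\hat x_t$, observe $y_t$, and set $e_t=y_t-C\hat x_t$. Then compute

$$
\begin{aligned}
P_t&=(\Sigma_t^{-1}+C^\top V^{-1}C)^{-1}, & K_t&=AP_tC^\top V^{-1},\\
\hat x_{t+1}&=A\hat x_t+K_te_t, & \Sigma_{t+1}&=AP_tA^\top+Q .
\end{aligned}
$$

A comparator is any sequence $\bar x_0,\dots,\bar x_T\in\mathbb R^n$. Put $v_t=y_t-C\bar x_t$ and $w_t=\bar x_{t+1}-A\bar x_t$. The loss of the filter, the loss of the comparator and the total drift are

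$$
L_T=\sum_{t=0}^{T-1}\|e_t\|_{V^{-1}}^2,\qquad
V_T=\sum_{t=0}^{T-1}\|v_t\|_{V^{-1}}^2,\qquad
W_T=\sum_{t=0}^{T-1}\|w_t\|^2 .
$$

With $\tilde x_t=\bar x_t-\hat x_t$ and $H_t=A-K_tC$, the definitions give $\tilde x_0=\bar x_0$ and

$$
e_t=C\tilde x_t+v_t,\qquad \tilde x_{t+1}=H_t\tilde x_t-K_tv_t+w_t. \tag{1}
$$

Let $R_t=V+C\Sigma_tC^\top$. Taking maxima over $0\le t<T$, define

$$
\begin{aligned}
\bar r&=\max\bar\sigma(V^{-1/2}R_tV^{-1/2}), & a&=\max\bar\sigma(\Sigma_{t+1}^{-1}),\\
h&=\max\bar\sigma(H_t), & \kappa&=\max\bar\sigma(K_tVK_t^\top),\\
b&=1/(1-h^2), & c&=(1+h^2)/(1-h^2)^3 .
\end{aligned}\tag{2}
$$

These constants depend on neither the observations nor the comparator. If $\Sigma_0$ is a fixed point $\Sigma$ of the Riccati recursion, then $\Sigma_t=\Sigma$, $K_t=K$ and $H_t=H$ are constant. We call the resulting values of (2) the *steady-state constants*.

### B. Relation to the Original Statement

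Under detectability and controllability, [1, Theorem 1] asserts for $\Sigma_0=I$ that

$$
L_T\le \bar rV_T+\bar r\|\bar x_0\|^2+2\bar ra\sqrt{2W_T\Big(b\|\bar x_0\|^2+4c\big(W_T+\bar\sigma(K^\top K)V_T\big)\Big)}, \tag{3}
$$

with steady-state $\bar r,a,b,c$. Its proof uses three things that are absent from the statement.

1. It assumes $\bar\sigma(H)<1$ [1, Lemma 4]. Otherwise the right side of (3) is not a real number when $W_T>0$.
2. It substitutes the steady-state matrices for the time-varying ones [1, Lemmas 2 and 3].
3. It uses $\|Kv\|^2\le\bar\sigma(K^\top K)\|v\|_{V^{-1}}^2$ [1, eq. (38)]. This holds when $V\preceq I$, but the correct factor in general is $\bar\sigma(KVK^\top)$.

Each of items 2 and 3 can make (3) false on its own (Section IV). The definitions (2) correct both.

## II. Analysis

**Lemma 1.** For $0\le t<T$ and all $x,d\in\mathbb R^n$, $v\in\mathbb R^p$,

$$
\frac1{\bar r}\|Cx+v\|_{V^{-1}}^2+\|H_tx-K_tv+d\|_{\Sigma_{t+1}^{-1}}^2
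\le\|x\|_{\Sigma_t^{-1}}^2+\|v\|_{V^{-1}}^2+\|d\|_{Q^{-1}}^2 .
$$

*Proof.* We have $K_tV=AP_tC^\top$ and $H_t=AP_t(P_t^{-1}-C^\top V^{-1}C)=AP_t\Sigma_t^{-1}$. Hence

$$
H_t\Sigma_tC^\top=K_tV,\qquad
H_t\Sigma_tH_t^\top+K_tVK_t^\top=AP_t(H_t+K_tC)^\top=\Sigma_{t+1}-Q. \tag{4}
$$

These identities say that $MFM^\top=G$, where

$$
M=\begin{pmatrix}C&I&0\\H_t&-K_t&I\end{pmatrix},\qquad
F=\operatorname{diag}(\Sigma_t,V,Q),\qquad
G=\operatorname{diag}(R_t,\Sigma_{t+1}).
$$

So $G^{-1/2}MF^{1/2}$ has orthonormal rows and cannot increase length. Apply it to the vector $F^{-1/2}(x;v;d)$ and use $R_t\preceq\bar rV$. $\square$

**Theorem 1.** Run Algorithm 1 on any observations, and suppose $h<1$. Then for every comparator

$$
L_T\le \bar rV_T+\bar r\|\bar x_0\|_{\Sigma_0^{-1}}^2+2\bar ra\sqrt{2W_T\Big(b\|\bar x_0\|^2+4c\,(W_T+\kappa V_T)\Big)} . \tag{5}
$$

*Proof.* Let $X_T=\sum_{t=1}^T\|\tilde x_t\|^2$. Apply Lemma 1 to $(x,v,d)=(\tilde x_t,v_t,0)$. By (1), its second term is $\|\tilde x_{t+1}-w_t\|^2_{\Sigma_{t+1}^{-1}}$. Expanding this square and dropping $\|w_t\|^2_{\Sigma_{t+1}^{-1}}$ gives

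$$
\frac1{\bar r}\|e_t\|_{V^{-1}}^2+\|\tilde x_{t+1}\|_{\Sigma_{t+1}^{-1}}^2
\le\|\tilde x_t\|_{\Sigma_t^{-1}}^2+\|v_t\|_{V^{-1}}^2+2a\|w_t\|\,\|\tilde x_{t+1}\| .
$$

Sum over $t<T$ and use the Cauchy–Schwarz inequality:

$$
L_T/\bar r\le V_T+\|\bar x_0\|_{\Sigma_0^{-1}}^2+2a\sqrt{W_TX_T}. \tag{6}
$$

To bound $X_T$, put $u_t=w_t-K_tv_t$. By (1) and convexity of the square,

$$
\|\tilde x_{t+1}\|^2\le\big(h\|\tilde x_t\|+\|u_t\|\big)^2\le h\|\tilde x_t\|^2+\frac{\|u_t\|^2}{1-h}.
$$

Summing gives $(1-h)X_T\le h\|\bar x_0\|^2+(1-h)^{-1}\sum_{t<T}\|u_t\|^2$. Since $(1-h)^{-1}=(1+h)b\le2b$ and $(1-h)^{-2}\le2(1+h^2)b^2\le2c$, we get

$$
X_T\le2b\|\bar x_0\|^2+2c\sum_{t<T}\|u_t\|^2. \tag{7}
$$

Finally, $\sum_{t<T}\|u_t\|^2\le2(W_T+\kappa V_T)$. Substituting (7) into (6) proves (5), even with $2c$ in place of $4c$. $\square$

**Remark 1.** Theorem 1 gives (3) exactly as printed whenever the substitutions made in [1] are legitimate. Indeed, the right side of (5) is nondecreasing in $\bar r,a,h,\kappa$. So (3) follows for $\Sigma_0=I$ as soon as these do not exceed the values used in (3). For the steady-state filter, $\bar r,a,b,c$ are precisely the constants of [1], and $\kappa\le\bar\sigma(K^\top K)$ when $V\preceq I$.

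The proof of the main result is now complete. One may also wish to keep both the initialization $\Sigma_0=I$ and the steady-state constants, assuming nothing about the transient matrices $H_t$. The same argument allows this at the price of an additive term.

**Corollary 1.** Let $\Sigma\succ0$ be a fixed point of the Riccati recursion with $\bar\sigma(H)<1$, and let $\bar r,a,b,c,\kappa$ be the steady-state constants. Run Algorithm 1 from any $\Sigma_0\succ0$, and put $D_T=\sum_{t<T}\|(K-K_t)e_t\|^2$. Then for every comparator

$$
\begin{aligned}
L_T\le{}&\bar rV_T+\bar r\|\bar x_0\|_{\Sigma^{-1}}^2+2\bar ra\sqrt{2W_T\Big(b\|\bar x_0\|^2+4c\,(W_T+\kappa V_T)\Big)}\\
&+\bar r\big(\bar\sigma(Q^{-1})+a\sqrt{18c}\big)D_T .
\end{aligned}
$$

*Proof.* With $d_t=(K-K_t)e_t$, recursion (1) reads $\tilde x_{t+1}=H\tilde x_t-Kv_t+d_t+w_t$. Repeat the proof of Theorem 1 with the constant matrices $\Sigma,K,H$, taking $d=d_t$ in Lemma 1. Then (6) holds with $\Sigma$ in place of $\Sigma_0$ and with $\bar\sigma(Q^{-1})D_T$ added on the right.

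Inequality (7) holds with $u_t=w_t-Kv_t+d_t$, so $X_T\le2b\|\bar x_0\|^2+6c(W_T+\kappa V_T+D_T)$. As $6W_TD_T\le2W_T^2+\frac92D_T^2$,

$$
W_TX_T\le2W_T\big(b\|\bar x_0\|^2+4c(W_T+\kappa V_T)\big)+\tfrac92cD_T^2 .
$$

Subadditivity of the square root gives the claim. $\square$

**Remark 2.** The term $D_T$ does not depend on the comparator and vanishes in steady state. It stays bounded as $T\to\infty$ if the observations grow at most polynomially (see the Appendix). For such data, the transient costs only an additive constant.

## III. Comparison with the $H_\infty$ Setting

Taking $d=w_t$ instead of $d=0$ in Lemma 1 and summing gives

$$
L_T\le\bar r\Big(V_T+\|\bar x_0\|_{\Sigma_0^{-1}}^2+\bar\sigma(Q^{-1})W_T\Big). \tag{8}
$$

This is the classical least-squares bound behind the $H_\infty$ estimates of [3]; compare [5] for ridge regression. It needs no condition on $h$, so it also covers the case $h\ge1$.

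However, (8) cannot replace the proof above, because its drift coefficient involves $Q^{-1}$ where (5) involves $\Sigma^{-1}$. Consider the scalar steady-state filter with $A=2$ and $C=V=1$, and let $Q\to0$. Then $\Sigma\to3$, $K\to3/2$ and $H\to1/2$. All constants in (5) stay bounded, while the drift coefficient in (8) diverges.

## IV. Numerical Examples

The following scalar examples violate (3). Each has $\Sigma_0=1$ and $|H|<1$, and each is detectable and controllable.

*The transient cannot be ignored.* Let $A=C=V=1$ and $Q=1/6$. Then $\Sigma=1/2$, $H=2/3$, and the steady-state $\bar r$ is $3/2$. Take $(y_0,y_1)=(2,-2)$ and the zero comparator, so that $V_2=8$ and $W_2=0$. Since $K_0=1/2$, we have $\hat x_1=1$ and $L_2=4+9=13$. The right side of (3) is $12$.

*With steady-state constants, the initial term needs its weight.* Let $A=0$, $C=2$, $V=1$ and $Q=1/4$. Then $\Sigma=1/4$, $K_t=K=0$, and the steady-state $\bar r$ is $2$. Take $y_0=2$ and $(\bar x_0,\bar x_1)=(1,0)$, so that $V_1=W_1=0$. Then $L_1=4$, while the right side of (3) is $2$. Corollary 1 holds with equality.

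*The gain needs the weight $V$.* Let $A=7$, $C=70$, $V=100$ and $Q=1/50$. Then $\Sigma=1$, so there is no transient, and

$$
K=0.098,\qquad H=0.14,\qquad \bar r=50,\qquad a=1,\qquad c<1.1 .
$$

Take $(y_0,y_1)=(-100,70)$ and $(\bar x_0,\bar x_1,\bar x_2)=(0,1,7)$, so that $V_2=100$ and $W_2=1$. Then $\hat x_1=-9.8$ and $L_2=100+756^2/100=5815.36$. The right side of (3) is $5000+100\sqrt{8c\cdot1.9604}<5420$.

## V. Conclusion and Future Works

Once its constants are stated correctly, the tracking bound of [1] follows from the orthogonality of one KF step and the convexity of the square. The proof of Theorem 1 treats one trial at a time, so it applies equally to time-varying $A,C,Q,V$. We have not determined the best possible coefficient of $\sqrt{W_TV_T}$.

## Appendix

We justify Remark 2 by the standard convergence argument for the Riccati recursion (cf. [2]). It is not needed for Theorem 1 or Corollary 1.

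Let $h=\bar\sigma(H)<1$, and let $P$ be the steady-state value of $P_t$. From $P_t-P=P_t(\Sigma^{-1}-\Sigma_t^{-1})P$ and $H_t=AP_t\Sigma_t^{-1}$ we get $\Sigma_{t+1}-\Sigma=H_t(\Sigma_t-\Sigma)H^\top$. With $\Phi_t=H_{t-1}\cdots H_0$, this gives

$$
\Sigma_t-\Sigma=\Phi_t(\Sigma_0-\Sigma)(H^\top)^t .
$$

By (4), $\Phi_t\Sigma_0\Phi_t^\top\preceq\Sigma_t$. Hence $\bar\sigma(\Sigma_t-\Sigma)\le m\,h^t\sqrt{\bar\sigma(\Sigma_t)}$ for a constant $m$. This shows first that $\Sigma_t$ is bounded, and then that $\Sigma_t-\Sigma=O(h^t)$. The gain is a smooth function of $\Sigma_t$, so $K_t-K=O(h^t)$.

In particular, $\bar\sigma(H_t)\le(1+h)/2<1$ for large $t$. Since $\hat x_{t+1}=H_t\hat x_t+K_ty_t$, a polynomial bound on $y_t$ gives one on $\hat x_t$ and on $e_t$. Therefore $\sum_t\|(K-K_t)e_t\|^2<\infty$. $\square$

## References

[1] S. Yasini and K. Pelckmans, "Worst-case prediction performance analysis of the Kalman filter," arXiv:1611.02050, 2016.

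[2] T. Kailath, A. H. Sayed and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[3] B. Hassibi and T. Kailath, "$H^\infty$ bounds for least-squares estimators," *IEEE Trans. Automat. Control*, vol. 46, no. 2, 2001.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," arXiv:1112.1390, 2011.

[6] E. Moroshko and K. Crammer, "A last-step regression algorithm for non-stationary online learning," arXiv:1303.3754, 2013.

[7] J. Deyst and C. Price, "Conditions for asymptotic stability of the discrete minimum-variance linear estimator," *IEEE Trans. Automat. Control*, vol. 13, no. 6, 1968.

[8] M. Morf and T. Kailath, "Square-root algorithms for least-squares estimation," *IEEE Trans. Automat. Control*, vol. 20, no. 4, 1975.
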